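\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\mP}{\mathbb P}
\newcommand{\mE}{\mathbb E}
\newcommand{\mR}{\mathbb R}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcs}{\mathcal S}
\newcommand{\mca}{\mathcal A}
\newcommand{\mcx}{\mathcal X}
\newcommand{\mcT}{\mathcal T}
\newcommand{\Vm}{V_{\max}}

\title{A Short Finite-Time Analysis for Double Q-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Double Q-learning counters the upward bias of Q-learning by keeping two estimators and updating a randomly chosen one. \citet{xiong2020} proved that, with learning rate $t^{-\omega}$ and discount factor $\gamma$, it is $\epsilon$-accurate with high probability after
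$\tilde\Omega\big((\frac{1}{(1-\gamma)^6\epsilon^2})^{\frac1\omega}+(\frac1{1-\gamma})^{\frac1{1-\omega}}\big)$
iterations. Their proof follows two nested stochastic processes through a sequence of time blocks. We give a self-contained proof of about one page. After rescaling, the two processes form a single vector whose mean update contracts in the supremum norm. H\"older's inequality turns this contraction into a linear recursion for one scalar, and the theorem follows by solving that recursion. A short reweighting argument gives the asynchronous theorem too, with a better dependence on the covering number.
\end{abstract}

\section{Introduction}

Q-learning \citep{watkins1992} estimates the optimal action-value function of a Markov decision process from sampled transitions. Its theory, both asymptotic \citep{tsitsiklis1994} and finite-time \citep{evendar2003,wainwright2019}, rests on the fact that the mean update is a contraction in the supremum norm.

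A maximum of noisy estimates is biased upward, so Q-learning tends to overestimate. Double Q-learning \citep{hasselt2010} separates the choice of the maximizing action from its evaluation. It stores two tables $Q^A$ and $Q^B$, and a fair coin decides which of them is updated. That table chooses the action, and the other supplies its value.

This separation breaks the usual contraction argument, because the error of $Q^A$ is now also driven by the disagreement $Q^B-Q^A$. The existing finite-time proofs \citep{xiong2020,zhao2021} therefore work in two stages: they bound the disagreement, and then feed that bound into an analysis of the error. In \citet{xiong2020} each stage has its own comparison sequences and its own induction over time blocks. The synchronous theorem alone takes two propositions and seventeen lemmas. \emph{Our aim is to prove the same theorems, from first principles, with one process and one scalar recursion.}

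\subsection{Our contributions}

We give a new proof of both theorems of \citet{xiong2020}, with explicit constants and for every $\gamma\in(0,1)$ instead of $\gamma\in(1/3,1)$.
\begin{itemize}
\item For synchronous double Q-learning, Theorem~\ref{thm:sync} recovers their iteration bound and reduces the logarithm in its first term to $\ln(4|\mcs||\mca|/\delta)$. Here $|\mcs||\mca|$ is the size of a table and $\delta$ is the failure probability.
\item For asynchronous double Q-learning with covering number $L$, Theorem~\ref{thm:async} does the same. It also replaces the factors $L^4$ and $L^2$ in their two terms by $L^2$ and $L$.
\end{itemize}

The simplification has two sources. First, we multiply $Q^A-Q^*$ by $(1-\gamma)/2$ and stack it with $Q^B-Q^A$. The stacked vector contracts in conditional mean, with the coin treated as part of the noise. This removes the second stage, the conditioning on the first stage, and the counting of coin tosses. Second, we apply H\"older's inequality to exponential moments of this vector itself. This removes the comparison sequences, the auxiliary noise processes, the blocks, and the union bound over time. The only probabilistic tools are Hoeffding's lemma and the inequalities of H\"older and Markov.

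\subsection{Related work}

\citet{hasselt2010} proved asymptotic convergence of double Q-learning. The two elementary estimates on the update targets that we use, \eqref{eq:target1} and \eqref{eq:target2} below, come from his argument and also underlie Lemmas~2 and~11 of \citet{xiong2020}. We reprove them. The latter paper builds on the block method of \citet{evendar2003}. The closest subsequent work is \citet{zhao2021}, which keeps the nested structure and obtains the faster rate $\tilde\Omega((1-\gamma)^{-7}\epsilon^{-2})$ by switching to a constant learning rate. We do not claim to improve that rate. \citet{weng2020} study the asymptotic mean-squared error. \citet{na2024} use comparison systems to bound the expected error of a modified algorithm that updates both tables at once.

Concentration bounds for a single contractive stochastic approximation (SA) are well known, so the point of our Proposition~\ref{prop:sa} is its proof. One established method splits off a linear noise process, bounds it at all times, and propagates the bound through a second recursion. See \citet{wainwright2019}, who controls that noise process by induction on its moment generating function, and the recent elementary treatment of \citet{chandak2026}. Closer to ours is the method of \citet{chen2025}, who derive a recursion for the log-moment generating function of a generalized Moreau envelope of the error. These works cover settings that we do not, such as other norms or unbounded noise. In our setting, working coordinate by coordinate makes both the splitting and the envelope unnecessary.

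The remaining devices also have precedents. Weighted supremum norms are classical in dynamic programming \citep{bertsekas1996}, and \citet{lee2026} uses a weighted norm for the coupled recursions of Q-learning with target updates. The hyperbolic cosine is a standard potential in balancing problems \citep{spencer1977}. Coordinate weights that follow an update schedule appear in networked control \citep{nesic2004}.

\section{Preliminaries on Q-learning and Double Q-learning}

\subsection{Q-learning}

Consider a Markov decision process (MDP) with finite state space $\mcs$, finite action space $\mca$ and discount factor $\gamma\in(0,1)$. Let $\mcx\subseteq\mcs\times\mca$ be the set of admissible pairs. Maxima over actions always range over admissible actions. A \emph{sample} at $(s,a)\in\mcx$ is a random reward $R$ and next state $s'$ drawn from the law that the MDP assigns to $(s,a)$. We assume $|R|\le R_{\max}$ for some $R_{\max}>0$, and put $\Vm=\frac{2R_{\max}}{1-\gamma}$. Throughout, $\norm{\cdot}$ is the supremum norm. The Bellman operator
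\[
\mcT Q(s,a)=\mE\Big[R+\gamma\max_{a'}Q(s',a')\Big]
\]
satisfies $\norm{\mcT Q-\mcT Q'}\le\gamma\norm{Q-Q'}$, and its fixed point is the optimal action-value function $Q^*$. Q-learning moves $Q(s,a)$ a small step toward the sampled target $R+\gamma\max_{a'}Q(s',a')$.

\subsection{Double Q-learning}

Algorithm~\ref{alg} describes both implementations of double Q-learning. As in \citet{xiong2020}, the initial tables have norm at most $R_{\max}/(1-\gamma)$, and the learning rate at iteration $t$ is $\alpha_t=t^{-\omega}$ with $\omega\in(0,1)$. We write $\eta_t=\alpha_t/2$.

\begin{algorithm}[H]
\caption{Double Q-learning \citep{hasselt2010}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} tables $Q^A_1,Q^B_1$ of norm at most $\Vm/2$.
\FOR{$t=1,2,\dots$}
\STATE Select the set $\mcx_t\subseteq\mcx$ of pairs to visit. Toss a fair coin $i_t\in\{A,B\}$.
\FOR{each $(s,a)\in\mcx_t$}
\STATE Draw a sample $(R,s')$. Let $a^*=\arg\max_{a'}Q^A_t(s',a')$ and $b^*=\arg\max_{a'}Q^B_t(s',a')$.
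\STATE Form the targets $Y^A_t(s,a)=R+\gamma Q^B_t(s',a^*)$ and $Y^B_t(s,a)=R+\gamma Q^A_t(s',b^*)$.
\STATE For $i=i_t$, set $Q^i_{t+1}(s,a)=(1-\alpha_t)Q^i_t(s,a)+\alpha_tY^i_t(s,a)$.
\ENDFOR
\STATE Leave all other entries of both tables unchanged.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Synchronous and asynchronous double Q-learning:} The synchronous algorithm takes $\mcx_t=\mcx$. The asynchronous algorithm takes $\mcx_t=\{(s_t,a_t)\}$, where an exploration strategy may choose the pair using the whole past. Let $\mcF_t$ be generated by the history before iteration $t$ together with $\mcx_t$, and write $\mE_t=\mE[\,\cdot\mid\mcF_t]$. Ties are broken by any $\mcF_t$-measurable rule. Given $\mcF_t$, each sample has the law prescribed by the MDP, and the coin is fair and independent of the samples. In particular, the coin is fair given the visited pair. This is the order of operations in \citet{hasselt2010}, and \citet{xiong2020} use it in the first step of their asynchronous proof.

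The following standard bound is proved in Appendix~\ref{app:bounded}.

\begin{lemma}\label{lem:bounded}
All entries of $Q^*$, $Q^A_t$ and $Q^B_t$, and all targets, lie in $[-\Vm/2,\Vm/2]$.
\end{lemma}

Thus $\norm{Q^A_t-Q^*}\le\Vm$ always holds, and only accuracies $\epsilon<\Vm$ need to be considered.

\section{Main results}

We state the results for $Q^A$. By symmetry they also hold for $Q^B$. Complete proofs are in the Supplementary Materials.

\subsection{Synchronous double Q-learning}

Define the \emph{joint error}
\[
z_t=\big(\kappa\,(Q^A_t-Q^*),\ Q^B_t-Q^A_t\big)\in\mR^{2|\mcx|},\qquad \kappa=\frac{1-\gamma}{2}.
\]
Each pair $(s,a)$ indexes two coordinates of $z_t$. We call them \emph{visited} at time $t$ if $(s,a)\in\mcx_t$. The first proposition contains everything that we need to know about the algorithm.

\begin{proposition}\label{prop:drift}
In either implementation, $\norm{z_t}\le\Vm$ and $\norm{z_{t+1}-z_t}\le\alpha_t\Vm$. Every coordinate $j$ visited at time $t$ satisfies
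\[
|\mE_t z_{t+1}(j)|\le(1-\eta_t)|z_t(j)|+(1-\kappa)\eta_t\norm{z_t}.
\]
\end{proposition}

The second proposition says that a process with these properties in every coordinate becomes small. It looks only at the second half of the run.

\begin{proposition}\label{prop:sa}
Let $T\ge2$, $t_0=\lceil T/2\rceil$, $V>0$ and $\beta,\delta\in(0,1)$. Let $(y_t)_{t_0\le t\le T}$ be an adapted process in $\mR^d$ with $\norm{y_t}\le V$. Suppose that for $t_0\le t<T$ and every coordinate $j$,
\begin{enumerate}
\item[(a)] $y_{t+1}(j)$ is within $\alpha_tV$ of an $\mcF_t$-measurable random variable;
\item[(b)] $|\mE_t y_{t+1}(j)|\le(1-\eta_t)|y_t(j)|+(1-\beta)\eta_t\norm{y_t}$.
\end{enumerate}
Then, with probability at least $1-\delta$,
\[
\norm{y_T}\le V\exp\Big(-\frac{\beta T^{1-\omega}}{6}\Big)+\frac{4V}{\beta}\sqrt{\frac{\ln(2d/\delta)}{T^\omega}}.
\]
\end{proposition}

Taking $y_t=z_t$ gives the main theorem.

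\begin{theorem}\label{thm:sync}
Let $\gamma,\omega,\delta\in(0,1)$ and $0<\epsilon<\Vm$. Synchronous double Q-learning with $\alpha_t=t^{-\omega}$ satisfies $\mP(\norm{Q^A_T-Q^*}\le\epsilon)\ge1-\delta$ for every integer
\begin{equation}\label{eq:Tsync}
T\ge\left(\frac{2^{10}\,\Vm^2}{(1-\gamma)^4\epsilon^2}\ln\frac{4|\mcs||\mca|}{\delta}\right)^{\frac1\omega}
+\left(\frac{12}{1-\gamma}\ln\frac{4\Vm}{(1-\gamma)\epsilon}\right)^{\frac1{1-\omega}}.
\end{equation}
\end{theorem}

Theorem~1 of \citet{xiong2020} reaches the same conclusion for $\gamma\in(1/3,1)$ and
\begin{equation}\label{eq:old}
T=\Omega\left(\left(\frac{\Vm^2}{(1-\gamma)^4\epsilon^2}\ln\frac{|\mcs||\mca|\Vm^2}{(1-\gamma)^5\epsilon^2\delta}\right)^{\frac1\omega}
+\left(\frac{1}{1-\gamma}\ln\frac{\Vm}{(1-\gamma)\epsilon}\right)^{\frac1{1-\omega}}\right),
\end{equation}
where, as their proof shows, $\Omega$ hides numerical constants inside the two powers. To deduce their statement, put $x=\frac{\Vm}{(1-\gamma)\epsilon}$. For $\gamma>1/3$ we have $x>\frac1{1-\gamma}>\frac32$. Hence $4<x^2/(1-\gamma)^3$, so the first logarithm in \eqref{eq:Tsync} is smaller than the first in \eqref{eq:old}. Also $4<x^4$, so the second logarithm, $\ln(4x)$, is at most $5\ln x$.

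\subsection{Asynchronous double Q-learning}

When only one pair is visited at a time, some exploration condition is needed. For an integer $L\ge1$, let $C_t$ be the event that every run of $2L$ consecutive iterations within $\{1,\dots,t-1\}$ visits every pair in $\mcx$, regardless of which table is updated.

\begin{assumption}[Covering]\label{asp}
The events $C_t$ hold almost surely.
\end{assumption}

\citet{xiong2020} assume that any $L$ consecutive updates of one table visit every pair. Among $2L$ iterations some table is updated at least $L$ times, so, as they observe, their condition implies every $C_t$. We state the theorem in a form that also applies when covering holds only with some probability.

\begin{theorem}\label{thm:async}
Let $\gamma,\omega,\delta\in(0,1)$ and $0<\epsilon<\Vm$. Asynchronous double Q-learning with $\alpha_t=t^{-\omega}$ satisfies $\mP\big(C_T\cap\{\norm{Q^A_T-Q^*}>\epsilon\}\big)\le\delta$ for every integer
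\begin{equation}\label{eq:Tasync}
T\ge\left(\frac{2^{16}L^2\Vm^2}{(1-\gamma)^4\epsilon^2}\ln\frac{4|\mcs||\mca|}{\delta}\right)^{\frac1\omega}
+\left(\frac{48L}{1-\gamma}\ln\frac{8\Vm}{(1-\gamma)\epsilon}\right)^{\frac1{1-\omega}}.
\end{equation}
In particular, under Assumption~\ref{asp}, $\mP(\norm{Q^A_T-Q^*}\le\epsilon)\ge1-\delta$.
\end{theorem}

For $\gamma\in(1/3,1)$, Theorem~2 of \citet{xiong2020} requires
\[
T=\Omega\left(\left(\frac{L^4\Vm^2}{(1-\gamma)^4\epsilon^2}\ln\frac{|\mcs||\mca|L^4\Vm^2}{(1-\gamma)^5\epsilon^2\delta}\right)^{\frac1\omega}
+\left(\frac{L^2}{1-\gamma}\ln\frac{\gamma\Vm}{(1-\gamma)\epsilon}\right)^{\frac1{1-\omega}}\right),
\]
with the usual convention that logarithmic factors are bounded below by a positive constant. The first logarithm in \eqref{eq:Tasync} is again smaller, and the second exceeds theirs by at most $\ln24$. So Theorem~\ref{thm:async} implies their result and halves both exponents of $L$.

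\subsection{Proof Sketch of Theorem~\ref{thm:sync}}

\textbf{Part I: Contraction of $z_t$ (Proposition~\ref{prop:drift}).} The disagreement between the tables contracts by itself, with factor $\gamma$. The error of $Q^A$ contracts with the same factor but is perturbed by the disagreement. Scaling the error by $\kappa$ makes the perturbation cost at most $\kappa$, and $\gamma+\kappa=1-\kappa$ is still below one.

\textbf{Part II: A scalar recursion (Proposition~\ref{prop:sa}).} Condition (b) bounds the next conditional mean by a convex combination of $|y_t(j)|$, $\norm{y_t}$ and $0$. The functional $X\mapsto\ln\mE\cosh(\lambda X)$ is convex, so it preserves this form. Passing from the worst coordinate to the norm adds only $\ln d$ to it. Hence $m_t=\max_j\ln\mE\cosh(\lambda y_t(j))$ contracts by the factor $1-\beta\eta_t$, up to a small additive term.

\textbf{Part III: Bounding $\norm{Q^A_T-Q^*}$.} We divide the resulting bound on $\norm{z_T}$ by $\kappa$.

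\section{Conclusion}

The coupling between the two tables of double Q-learning can be absorbed into the choice of a norm. After that, its high-probability convergence rate follows from a single linear recursion, under both synchronous and asynchronous sampling. We have not tried to optimize the powers of $1-\gamma$ or $L$, and we make no claim that they are sharp.

\newpage
\appendix
\noindent\textbf{\LARGE Supplementary Materials}

\section{Proof of Lemma~\ref{lem:bounded}}\label{app:bounded}

Let $I=[-\Vm/2,\Vm/2]$. Since $R_{\max}+\gamma\Vm/2=\Vm/2$, tables with entries in $I$ produce targets in $I$. An update is a convex combination of an entry and a target, so the tables stay in $I$ by induction. Finally, $Q^*=\mcT Q^*$ gives $\norm{Q^*}\le R_{\max}+\gamma\norm{Q^*}$, that is, $\norm{Q^*}\le\Vm/2$. \qed

\section{Proof of Theorem~\ref{thm:sync}}

\subsection{Part I: Contraction of $z_t$}

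\begin{proof}[Proof of Proposition~\ref{prop:drift}]
Lemma~\ref{lem:bounded} gives $\norm{z_t}\le\Vm$. It also gives $\norm{z_{t+1}-z_t}\le\alpha_t\Vm$, because only one table moves, and by at most $\alpha_t\Vm$ in each entry.

Fix $(s,a)\in\mcx_t$, abbreviate $Y^i=Y^i_t(s,a)$, and let $u=Q^B_t-Q^A_t$. Since $a^*$ maximizes $Q^A_t(s',\cdot)$ and $b^*$ maximizes $Q^B_t(s',\cdot)$,
\[
u(s',a^*)\le Q^B_t(s',a^*)-Q^A_t(s',b^*)\le u(s',b^*).
\]
Therefore
\begin{equation}\label{eq:target1}
|\mE_t(Y^B-Y^A)|\le\gamma\norm{u}\le\gamma\norm{z_t}.
\end{equation}
Also $Y^A=R+\gamma\max_{a'}Q^A_t(s',a')+\gamma u(s',a^*)$, so
\begin{equation}\label{eq:target2}
\kappa\,|\mE_tY^A-Q^*(s,a)|\le\kappa\norm{\mcT Q^A_t-\mcT Q^*}+\kappa\gamma\norm{u}\le(\gamma+\kappa)\norm{z_t}.
\end{equation}
Averaging over the coin gives $\mE_tQ^i_{t+1}(s,a)=(1-\eta_t)Q^i_t(s,a)+\eta_t\mE_tY^i$ for both $i=A,B$. So each of the two coordinates $j$ indexed by $(s,a)$ satisfies
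\[
\mE_tz_{t+1}(j)=(1-\eta_t)z_t(j)+\eta_th,
\]
where $h$ is $\kappa(\mE_tY^A-Q^*(s,a))$ or $\mE_t(Y^B-Y^A)$. By \eqref{eq:target1} and \eqref{eq:target2}, $|h|\le(\gamma+\kappa)\norm{z_t}=(1-\kappa)\norm{z_t}$ in both cases.
\end{proof}

\subsection{Part II: A scalar recursion}

We use two textbook inequalities. Hoeffding's lemma \citep{hoeffding1963} states that if $X$ takes values in an interval of length $2b$, then $\mE e^{\lambda X}\le e^{\lambda\mE X+\lambda^2b^2/2}$ for all real $\lambda$. Averaging the cases $\pm\lambda$ gives
\begin{equation}\label{eq:hoeffding}
\mE\cosh(\lambda X)\le e^{\lambda^2b^2/2}\cosh(\lambda\,\mE X).
\end{equation}
H\"older's inequality states that $\mE[X^pY^q]\le(\mE X)^p(\mE Y)^q$ for $X,Y\ge0$ and $p,q>0$ with $p+q\le1$.

\begin{proof}[Proof of Proposition~\ref{prop:sa}]
Put
\[
\ell=\ln\frac{2d}{\delta},\qquad \lambda=\frac{\sqrt{\ell\,T^\omega}}{V},\qquad \varphi(v)=\cosh(\lambda v),\qquad m_t=\max_j\,\ln\mE\varphi(y_t(j)).
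\]
Then $m_{t_0}\le\lambda V$. Since $\varphi(\norm{y_t})\le\sum_j\varphi(y_t(j))$, we also have
\begin{equation}\label{eq:max}
\mE\varphi(\norm{y_t})\le d\,e^{m_t}.
\end{equation}

\emph{Step 1: Deriving the recursion.} Let $t_0\le t<T$. Then $\lambda^2\alpha_t^2V^2/2=\ell(T/t)^\omega\eta_t\le2\ell\eta_t$. The function $\ln\varphi$ is even, convex, increasing on $[0,\infty)$, and zero at $0$. The right side of (b) is a convex combination of $|y_t(j)|$, $\norm{y_t}$ and $0$. Applying \eqref{eq:hoeffding} conditionally, which (a) permits, and then (b), we get
\[
\mE_t\varphi(y_{t+1}(j))\le e^{2\ell\eta_t}\,\varphi\big(\mE_ty_{t+1}(j)\big)
\le e^{2\ell\eta_t}\,\varphi(y_t(j))^{1-\eta_t}\,\varphi(\norm{y_t})^{(1-\beta)\eta_t}.
\]
Take expectations and use H\"older's inequality and \eqref{eq:max}. Taking logarithms and maximizing over $j$ gives
\begin{equation}\label{eq:rec}
m_{t+1}\le2\ell\eta_t+(1-\eta_t)m_t+(1-\beta)\eta_t(m_t+\ln d)\le(1-\beta\eta_t)\,m_t+3\ell\eta_t.
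\end{equation}

\emph{Step 2: Solving the recursion.} Inequality \eqref{eq:rec} says that $m_{t+1}-3\ell/\beta\le(1-\beta\eta_t)(m_t-3\ell/\beta)$. There are $T-t_0=\lfloor T/2\rfloor\ge T/3$ steps, each with $\eta_t\ge T^{-\omega}/2$. Hence
\[
m_T\le\lambda V e^{-\beta T^{1-\omega}/6}+3\ell/\beta.
\]
By \eqref{eq:max}, $\mE e^{\lambda\norm{y_T}}\le2d\,e^{m_T}$. So Markov's inequality shows that, with probability at least $1-2de^{-\ell}=1-\delta$,
\[
\norm{y_T}\le\frac{m_T+\ell}{\lambda}\le Ve^{-\beta T^{1-\omega}/6}+\frac{4\ell}{\beta\lambda}.
\]
This is the claim, because $\ell/\lambda=V\sqrt{\ell/T^\omega}$.
\end{proof}

\subsection{Part III: Bounding $\norm{Q^A_T-Q^*}$}

Condition \eqref{eq:Tsync} implies $T\ge2$. In the synchronous algorithm every coordinate is visited at every time. By Proposition~\ref{prop:drift}, we may apply Proposition~\ref{prop:sa} with $y_t=z_t$, $V=\Vm$, $\beta=\kappa$ and $d=2|\mcx|\le2|\mcs||\mca|$. With probability at least $1-\delta$,
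\[
\norm{Q^A_T-Q^*}\le\frac{\norm{z_T}}{\kappa}\le\frac{2\Vm}{1-\gamma}\exp\Big(-\frac{(1-\gamma)T^{1-\omega}}{12}\Big)+\frac{16\Vm}{(1-\gamma)^2}\sqrt{\frac{\ln(4|\mcs||\mca|/\delta)}{T^\omega}}.
\]
Under \eqref{eq:Tsync}, each term on the right is at most $\epsilon/2$. \qed

\section{Proof of Theorem~\ref{thm:async}}

An unvisited coordinate does not move, so $z_t$ need not satisfy (b). We give each coordinate a weight that shrinks slowly while the coordinate waits and is reset to one when it is visited. The contraction at the visit pays for the reset.

\subsection{Part I: Weighting the coordinates}

Let $t_0=\lceil T/2\rceil$ and $\beta=\kappa/(4L)$. Starting from $w_{t_0}(j)=1$, define
\[
w_{t+1}(j)=\begin{cases}1,&\text{if $j$ is visited at time $t$},\\ (1-\beta\eta_t)\,w_t(j),&\text{otherwise},\end{cases}
\qquad y_t(j)=\mathbf 1_{C_t}\,w_t(j)\,z_t(j).
\]
Let $t_0\le t\le T$. On $C_t$, the weight $w_t(j)$ is a product of at most $2L-1$ factors $1-\beta\eta_k$ with $t_0\le k<t$. Each has $\eta_k\le2\eta_t$, since $k\ge t/2$. Hence $1-w_t(j)\le(4L-2)\beta\eta_t\le(\kappa-\beta)\eta_t$, and so
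\begin{equation}\label{eq:close}
\norm{z_t-y_t}\le(\kappa-\beta)\,\eta_t\norm{z_t}\qquad\text{on }C_t.
\end{equation}

\subsection{Part II: Checking the conditions of Proposition~\ref{prop:sa}}

Both $\mathbf 1_{C_{t+1}}$ and $w_{t+1}(j)$ are $\mcF_t$-measurable and lie in $[0,1]$. By Proposition~\ref{prop:drift}, $\norm{y_t}\le\Vm$, and $y_{t+1}(j)$ is within $\alpha_t\Vm$ of $\mathbf 1_{C_{t+1}}w_{t+1}(j)z_t(j)$. This is (a).

Outside $C_{t+1}$ we have $y_{t+1}=0$, so (b) holds. On $C_{t+1}\subseteq C_t$ there are two cases, and $\mcF_t$ determines which one occurs. If $j$ is not visited, then $y_{t+1}(j)=(1-\beta\eta_t)y_t(j)$, and (b) follows from $|y_t(j)|\le\norm{y_t}$. If $j$ is visited, then $y_{t+1}(j)=z_{t+1}(j)$. Proposition~\ref{prop:drift} and the triangle inequality give
\begin{align*}
|\mE_ty_{t+1}(j)|&\le(1-\eta_t)|z_t(j)|+(1-\beta)\eta_t\norm{z_t}-(\kappa-\beta)\eta_t\norm{z_t}\\
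&\le(1-\eta_t)|y_t(j)|+(1-\beta)\eta_t\norm{y_t}+\norm{z_t-y_t}-(\kappa-\beta)\eta_t\norm{z_t},
\end{align*}
and (b) follows from \eqref{eq:close}.

\subsection{Part III: Bounding $\norm{Q^A_T-Q^*}$}

On $C_T$, inequality \eqref{eq:close} gives $\norm{z_T-y_T}\le\frac12\norm{z_T}$, and thus $\norm{z_T}\le2\norm{y_T}$. Apply Proposition~\ref{prop:sa} with $V=\Vm$ and $\beta=(1-\gamma)/(8L)$. On $C_T$, outside an event of probability at most $\delta$,
\[
\norm{Q^A_T-Q^*}\le\frac{2\norm{y_T}}{\kappa}\le\frac{4\Vm}{1-\gamma}\exp\Big(-\frac{(1-\gamma)T^{1-\omega}}{48L}\Big)+\frac{128L\Vm}{(1-\gamma)^2}\sqrt{\frac{\ln(4|\mcs||\mca|/\delta)}{T^\omega}}.
\]
Under \eqref{eq:Tasync}, each term on the right is at most $\epsilon/2$. \qed

\end{document}
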